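# How Deep Is a Proximal Operator? Exponential Depth Bounds for Learned Proximal Networks on Ising Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned proximal networks (LPNs) are exact proximal operators by construction, and proximal matching aims them at the proximal operator of the true log-prior. We ask how close the architecture can come to that target for the ferromagnetic Ising prior on a grid. For every positive coupling and noise level, we prove that an LPN of depth $K$ has root mean square error at least $c/\log K$ per pixel, once the side of the grid exceeds $C\log K$. This holds for any width, any admissible weights, and any differentiable convex nondecreasing scalar activations. In one dimension the rate is sharp: on a long two-state Markov chain, accuracy $\varepsilon$ costs depth $\exp(\Theta(1/\varepsilon))$. By contrast, a convex network with two maxout units per sample computes the same operator exactly. The proof also shows that convex convolutional potentials with receptive field $r$ have error at least $c/r$ on large grids. On the chain this rate is sharp too, whereas an unconstrained local denoiser has error $O(e^{-cr})$.

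## 1 Introduction

Plug-and-Play methods solve inverse problems by calling a denoiser where a splitting algorithm would call a proximal operator. Fang, Buchanan and Sulam (2024) made this substitution exact. Their learned proximal networks are gradients of input convex neural networks (ICNNs), and are therefore proximal operators for every value of the parameters. Their proximal matching loss has, in the limit, the maximum a posteriori (MAP) denoiser as its minimizer over all measurable maps.

These two results are connected by the universality of ICNNs, which places no limit on depth, while the networks used in practice have a handful of layers. This leaves two questions. *How deep must an LPN be to represent the proximal operator of a simple prior?* And, since images are processed through convolutions and patches, *does a local proximal operator have a local convex parameterization?* Existing lower bounds for ICNNs do not answer them (see Appendix A).

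In this work we study both questions for the Ising prior, the basic Markov model of binary signals and images. Its MAP denoiser is easy to compute, by the Viterbi algorithm on a line and by a minimum cut on a grid. Nevertheless, we show that the error of an LPN decreases at most logarithmically with depth, and that width cannot compensate. In one dimension we determine the optimal rate, and it is attained by exhaustive search over sliding windows. We also determine the optimal rate in terms of the receptive field, on the chain and, for small noise or weak coupling, in every dimension. The lower bounds hold for all parameter values, so no loss function or amount of data can improve on them.

## 2 Background

**Proximal operators.** The gradient of a differentiable convex function is the proximal operator of a possibly nonconvex regularizer (Gribonval & Nikolova, 2020). For differentiable $\varphi$ we write
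$$D_\varphi(\zeta,u)=\varphi(\zeta)-\varphi(u)-\langle\nabla\varphi(u),\zeta-u\rangle,$$
which is nonnegative when $\varphi$ is convex.

**The Ising prior.** Let $V=\{1,\dots,L\}^d$ be a grid of $n=L^d$ pixels, with $i\sim j$ denoting nearest neighbors. Fix $\beta,\sigma>0$. The prior and the observation are
$$p(x)\propto\exp\Big(\beta\sum_{i\sim j}x_ix_j\Big)\ \text{ on }\{\pm1\}^V,\qquad y=x+\sigma v,\quad v\sim\mathcal N(0,I).$$
For $d=1$, $p$ is a symmetric two-state Markov chain. Put $J=\beta\sigma^2$ and
$$H(x;y)=\langle x,y\rangle+J\sum_{i\sim j}x_ix_j,\qquad \psi^\star(y)=\max_{x\in\{\pm1\}^V}H(x;y).$$
We call a maximizer *optimal at $y$*. The MAP denoiser $f^\star=\operatorname{prox}_{-\sigma^2\log p}$ returns an optimal configuration, with ties broken lexicographically. It is the target of proximal matching (Fang et al., 2024, Theorem B.1). We measure the error of a map $f$ on the noisy data:
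$$\varepsilon_i(f)=\big(\mathbb E|f_i(y)-f_i^\star(y)|^2\big)^{1/2},\qquad \operatorname{err}(f)=\Big(\frac1n\sum_{i\in V}\varepsilon_i(f)^2\Big)^{1/2}.$$
Throughout, $c,C,C_0$ are positive constants depending only on $d,\beta,\sigma$.

**Learned proximal networks.** We work with a class that contains LPNs. Let $\mathcal L_r$ consist of all finite sums of differentiable convex functions on $\mathbb R^V$, each depending only on the pixels in some cube with $r$ pixels per side.

**Definition 2.1.** The class $\mathcal N(K,r)$ consists of the potentials
$$\psi=\ell_0+\sum_lW_{0l}z_l,\qquad z_j=g_j(a_j),\qquad a_j=\ell_j+\sum_lW_{jl}z_l .$$
There are finitely many neurons, arranged in $K\ge0$ layers, and $W_{jl}=0$ unless neuron $l$ is in an earlier layer than neuron $j$. All weights $W$ are nonnegative, all $\ell_j$ and $\ell_0$ belong to $\mathcal L_r$, and each $g_j:\mathbb R\to\mathbb R$ is differentiable, convex and nondecreasing.

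Affine functions and $\frac\alpha2\|y\|^2$ belong to $\mathcal L_1$. Hence every LPN with $K$ hidden layers (Fang et al., 2024, Proposition 3.1), including its strong convexity term, has its potential in $\mathcal N(K,1)$. The class $\mathcal N(0,r)=\mathcal L_r$ contains every convolutional potential that sums differentiable convex features with receptive field $r$, however those features are computed.

## 3 A Depth Barrier for Learned Proximal Networks

Our main result says that a fixed amount of error accumulates along every path of logarithmic length.

**Theorem 3.1 (Error along paths).** *Let $\psi\in\mathcal N(K,r)$. Let $P$ be a self-avoiding path in $V$ that has at least $C_0\log(K+2)$ pixels and is not contained in a cube of side $r$. Then*
$$\sum_{i\in P}\varepsilon_i(\nabla\psi)\ge c .$$
*The bound remains true, with the same target $f^\star$, if the clean signal $x$ is any random vector in $[-2,2]^V$ independent of the noise.*

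**Corollary 3.2 (Depth and receptive field).** *If $\psi\in\mathcal N(K,r)$ and $L\ge C(r+\log(K+2))$, then*
$$\operatorname{err}(\nabla\psi)\ge\frac{c}{r+\log(K+2)}. \tag{3.1}$$
*Moreover, for $n\ge C$, an LPN $f$ with $\sum_{i\in V}\varepsilon_i(f)<c$ has depth at least $e^{cn}$.*

For (3.1), take $m=\max\{r+1,\lceil C_0\log(K+2)\rceil\}$. The rows of $V$ contain at least $n/(2m)$ disjoint segments of $m$ pixels. Apply the theorem to each, and use that a root mean square dominates a mean. For the second claim, apply the theorem to a path through all of $V$.

The proof of Theorem 3.1 is in Appendix C. Its mechanism is that two neighboring pixels can flip together. This forces every convex summand of an accurate potential to respond equally to both pixels, and hence equally along the whole path. A neuron with a scalar activation contributes a summand whose gradient vanishes somewhere. Such a summand can respond equally along the path only if it has memorized a long stretch of the signal, and each layer can memorize only an exponentially small fraction of these stretches.

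Three remarks clarify the scope.

First, the discontinuity of $f^\star$ is not by itself the obstacle. At $\beta=0$, $f^\star$ is the sign function, and one hidden softplus layer approximates it arbitrarily well. The bound also persists for priors with continuous densities (Appendix B).

Second, ReLU networks are covered by a limit. Replacing ReLU by increasingly sharp softplus activations gives uniformly Lipschitz convex ICNNs that converge pointwise, so their gradients converge almost everywhere and in mean square.

Third, the theorem concerns accuracy as a proximal operator. It makes no claim about the output of a Plug-and-Play iteration, or about maps obtained by rounding an LPN.

## 4 Attaining the Bound with Sliding Windows

We now match the lower bound by solving the MAP problem in every window and averaging the potentials. Let $\rho=\mathbb P(|1+\sigma v_1|\le 2dJ)$, where $v_1$ is a standard Gaussian, and consider the condition
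$$(2d-1)\rho<1. \tag{4.1}$$
It always holds when $d=1$. In any dimension, it holds when either $\sigma$ or $\beta$ is small enough in terms of the other.

**Proposition 4.1 (Sliding windows).** *Assume (4.1), and let $1\le r\le L$.*

1. *For every $K\ge2^{r^d}$ there is a softplus LPN of depth $K$ and width at most $2^dn$, with strong convexity weight $0<\alpha<1$ and potential in $\mathcal L_r$, whose error is at most $C/r$.*
2. *For odd $r$, there is a map whose value at each pixel depends only on the cube of side $r$ centered there, and whose error is at most $Ce^{-cr}$.*

The proof is in Appendix C.5. Combining part 1 with Corollary 3.2, and taking $r=\lfloor\log_2K\rfloor$ for the first statement below, gives the optimal rates.

**Theorem 4.2 (Optimal rates).** *For $d=1$, all $\beta,\sigma>0$, $K\ge2$ and $n\ge C\log K$,*
$$\frac c{\log K}\ \le\ \inf_{f\text{ an LPN of depth }K}\operatorname{err}(f)\ \le\ \frac C{\log K}.$$
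*In any dimension, if (4.1) holds and $L\ge Cr$, then*
$$\frac cr\ \le\ \inf_{\psi\in\mathcal L_r}\operatorname{err}(\nabla\psi)\ \le\ \frac Cr .$$

Under (4.1), a sum of local convex potentials thus needs receptive field $\Theta(1/\varepsilon)$ on a large grid, while an unconstrained local map needs only $O(\log(1/\varepsilon))$.

**What the architecture lacks.** For $d=1$, the recursion of Viterbi (1967) reads
$$U_1^s=sy_1,\qquad U_t^s=sy_t+\max\{U_{t-1}^s+J,\ U_{t-1}^{-s}-J\},\qquad \psi^\star=\max\{U_n^+,U_n^-\},$$
for $s=\pm1$. This is an input convex network with $2n-1$ two-input maximum units and nonnegative hidden weights. Replacing each maximum by a sharp log-sum-exp gives a smooth convex potential with arbitrarily small error. On the chain, the exponential depth in Corollary 3.2 is therefore caused by the restriction to scalar activations, and it can be removed without giving up the proximal guarantee.

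## 5 Conclusion

For a two-state Markov chain, the best LPN of depth $K$ approaches the true proximal operator at rate $1/\log K$, whatever its width. Activations with two inputs, such as those of Hundrieser et al. (2026), remove this barrier. They do not remove the rate $1/r$ for sums of local convex features. For $d\ge2$ under (4.1), our bounds place the logarithm of the required depth between $c/\varepsilon$ and $C/\varepsilon^d$. We leave the exact exponent open.

## A Related Works

**Depth of ICNNs.** ICNNs are due to Amos et al. (2017). The closest work to ours is Bakaev et al. (2025a). They prove that ReLU ICNNs need depth $n-1$ to compute the maximum of $n$ numbers, and unbounded depth already in dimension three. Their argument combines indecomposability along chains of triangles, going back to Shephard (1963), with the fact that a ReLU adjoins one vertex to a polytope. Lemmas C.1 and C.2 below are quantitative analogues of these two ideas. There are three differences.

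1. *Error.* Their ICNN bounds concern exact representation. Ours concern mean square error on the data, at accuracies independent of $n$.
2. *Activations.* We allow every differentiable convex nondecreasing activation, including softplus, for which no polytope is available.
3. *Rate.* Our bound is exponential, and it is matched on the chain.

Related results on exact representation appear in Valerdi (2024) and Gagneux et al. (2025). Bakaev et al. (2025b) study approximation of polytopes at limited depth in the model with general maximum gates.

**Size of ICNNs.** Hertrich and Loho (2024) derive exponential size bounds from extension complexity, and Fawzi (2018) bounds extension complexity under an average-case notion of approximation. Hertrich and Stargalla (2026) separate maxout ICNNs from unconstrained networks for exact representation. Such arguments apply to maxout ICNNs, so they cannot give an exponential bound for the Viterbi potential. Hundrieser et al. (2026) separate ReLU from maxout ICNNs on the function $t^2$. Their lower bound is of order $\varepsilon^{-1/2}$ neurons, and it can be met by increasing the width.

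**Locality.** Griewank and Toint (1984) showed that a convex sum of local terms need not be a sum of convex terms on the same supports. Theorem 4.2 quantifies an obstruction of this kind as the supports grow. Pritchard and Parhi (2026) point out that averaging LPN outputs over patches can destroy the proximal property. Our construction preserves it by giving every window the same weight. It uses the shifting idea of Hochbaum and Maass (1985) and the chain of neurons for a maximum of affine functions from Chen et al. (2019); see Huang et al. (2021) for softplus networks.

## B Additional Theorems

The proximal matching theorem for continuous priors (Fang et al., 2024, Theorem 3.2) assumes a continuous density with bounded support. The barrier occurs under those hypotheses as well.

**Proposition B.1 (Continuous densities).** *Let $k$ be a continuous probability density on $\mathbb R$ supported in $[-1,1]$. Let $p_\delta$ be the density of $x+\delta\xi$, where $x\sim p$ and the $\xi_i$ are independent with density $k$. For each $L$ there is $\delta\in(0,1)$ such that (3.1) holds, with $c$ halved and for the same range of $K$ and $r$, when the data come from $p_\delta$ and the target is the MAP denoiser of $p_\delta$.*

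The proof is in Appendix C.6.

## C Proofs

The proof of Theorem 3.1 has three ingredients. We split the network into convex pieces on a random finite set (Lemma C.1). We show that the pieces respond almost equally to all pixels of the path (Lemma C.2). We then show that a piece with a uniform, nonzero response must predict one random sample from an independent one (Lemma C.3). We state these lemmas and deduce the theorem before proving them.

Let $M=2dJ$, and let $\mathbf e_i$ be the coordinate vectors. We use three elementary facts.

- **(F1)** If $|y_i|>M$, every optimal $x$ has $x_i=\operatorname{sign}y_i$. Otherwise, flipping $x_i$ would increase $H$.
- **(F2)** If $x$ is optimal at $y$, it is optimal at $y+x_i\mathbf e_i$, since no configuration gains more from this shift.
- **(F3)** As a function of $y_t$ alone, $\psi^\star$ is the maximum of two affine functions of slopes $\pm1$, obtained by fixing $x_t$. By (F1), its kink lies in $[-M,M]$. Elsewhere its derivative is $f_t^\star$.

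### C.1 Proof of Theorem 3.1

**Lemma C.1 (Splitting on a finite set).** *Let $\psi\in\mathcal N(K,r)$. There are continuous functions $\lambda_j\ge0$, depending only on the network, such that for all $u,u'$,*
$$\sum_j\lambda_j(u)D_{z_j}(u',u)\le K\,D_\psi(u',u). \tag{C.1}$$
*Furthermore, for every nonempty finite $Y\subset\mathbb R^V$ there are $\ell\in\mathcal L_r$ and differentiable convex functions $\varphi_j$, one per neuron, with the following properties.*

- *(a) $\nabla\psi=\nabla\ell+\sum_j\nabla\varphi_j$ on $Y$, and $D_\ell(\zeta,u)+\sum_jD_{\varphi_j}(\zeta,u)\le D_\psi(\zeta,u)$ for all $u\in Y$ and $\zeta\in\mathbb R^V$.*
- *(b) At every point, $\nabla\varphi_j$ is a nonnegative multiple of $\nabla a_j$. It vanishes at some point of $Y$.*
- *(c) $D_{\varphi_j}(u',u)\le\lambda_j(u)D_{z_j}(u',u)$ for all $u,u'\in Y$.*

**The test set.** Label the pixels of $P$ as $1,\dots,m$ in order. Condition on $x$ and on the observations outside $P$. Those coordinates stay frozen, and we omit them from the notation. The remaining observations have law $\gamma=\bigotimes_{i\le m}\mathcal N(x_i,\sigma^2)$. Put
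$$\Delta=\nabla\psi-f^\star,\qquad \epsilon_i=\|\Delta_i\|_{L^2(\gamma)},\qquad S=\sum_{i\le m}\epsilon_i .$$
By Jensen's inequality, $\varepsilon_i(\nabla\psi)\ge\mathbb E\epsilon_i$. It therefore suffices to prove $S\ge c$ for every conditioning. We may assume $S<\infty$.

Draw independently $y,y'\sim\gamma$ and $b_1,\dots,b_m$ uniform on $I=(M,M+1]$. Let $Y$ consist of the points
$$\begin{aligned}
h^t&=(y'_{\le t},\,y_{>t}), &&0\le t\le m,\\
p_t^\pm&=(y'_{<t},\,\pm b_t,\,y_{>t}), &&1\le t\le m,\\
q_t^\pm&=(y'_{<t},\,\pm b_t,\,\pm b_{t+1},\,y_{>t+1}), &&1\le t<m .
\end{aligned}$$
Thus $h^0=y$ and $h^m=y'$. The *links* are the following pairs, with matching signs:
$$(h^{t-1},p_t^\pm),\qquad(h^t,p_t^\pm),\qquad(p_t^\pm,q_t^\pm),\qquad(p_{t+1}^\pm,q_t^\pm).$$
Each link changes one coordinate, whose value at the second endpoint lies in $\pm I$. At most eight links change any given coordinate. A link $(u,u')$ is *$i$-steady* if $u_i$ and $u_i'$ both lie in $I$ or both lie in $-I$.

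For a differentiable convex $\varphi$, define
$$w_i(\varphi)=\partial_i\varphi(p_i^+)-\partial_i\varphi(p_i^-)\ge0,\qquad A_i(\varphi)=\sum_{(u,u')\ i\text{-steady}}|\partial_i\varphi(u)-\partial_i\varphi(u')|,$$
$$T(\varphi)=\sum_{i<m}|w_{i+1}(\varphi)-w_i(\varphi)|+\frac1m\sum_{i\le m}A_i(\varphi).$$
Here $w_i$ is the response to pixel $i$. The true potential has $w_i=2$ and $T=0$, by (F1).

**Lemma C.2 (Rigidity).** *There is a random variable $Z$ with $\mathbb EZ\le CS$ such that $\sum_{\varphi\in\Phi}T(\varphi)\le Z$ for every finite family $\Phi$ of differentiable convex functions, possibly depending on $Y$, that satisfies*
$$\sum_{\varphi\in\Phi}D_\varphi(\zeta,u)\le D_\psi(\zeta,u)\qquad(u\in Y,\ \zeta\in\mathbb R^m). \tag{C.2}$$

Let $\nu=\lfloor m/3\rfloor$. Let $\kappa>0$ be the minimum probability of $I$ or of $-I$ under $\mathcal N(\mu,\sigma^2)$, over $|\mu|\le2$. Given a neuron $j$ and a threshold $\theta\in(-\infty,\infty]$, call an index $i>m-\nu$ a *miss* if $y_i'\in I$ and
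$$\big(\partial_ia_j(y')>\theta\text{ and }y_i\in I\big)\quad\text{or}\quad\big(\partial_ia_j(y')\le\theta\text{ and }y_i\in-I\big).$$
Say that $j$ *predicts $y$* if some threshold has fewer than $\kappa^2\nu/4$ misses. Define *predicts $y'$* by exchanging $y$ and $y'$ and using the indices $i\le\nu$.

**Lemma C.3 (Uniform response forces prediction).** *Let $m\ge3$, and let $\varphi_j$ be given by Lemma C.1 for this $Y$. If $j$ predicts neither $y$ nor $y'$, then $w_1(\varphi_j)\le C\,T(\varphi_j)$.*

*Proof of Theorem 3.1.* We first show that prediction is unlikely. Let $G'$ be the event that at least $\kappa\nu/2$ indices $i>m-\nu$ have $y_i'\in I$. Define $G$ in the same way from $y$ and the indices $i\le\nu$. By the Chernoff bound, each event fails with probability at most $e^{-\kappa\nu/8}$.

Condition on $(y',b)$, with $G'$ holding. The vector $\nabla a_j(y')$ is now fixed, so the thresholds produce at most $\nu+1$ different rules. For each rule, the indices $i>m-\nu$ with $y_i'\in I$ are misses independently, each with probability at least $\kappa$. A second Chernoff bound gives
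$$\mathbb P(j\text{ predicts }y\mid y',b)\le\eta:=(\nu+1)e^{-\kappa^2\nu/16}\quad\text{on }G'. \tag{C.3}$$
Symmetrically, $\mathbb P(j\text{ predicts }y'\mid y,b)\le\eta$ on $G$. Choose $C_0$ so large that $m\ge C_0\log(K+2)$ implies $m\ge3$, $\mathbb P(G\cap G')\ge3/4$ and $K\eta\le1/8$.

Since the number of neurons is unrestricted, we use a weighted union bound. For $i\in\{1,m\}$ let
$$B_j^i=\frac{\lambda_j(p_i^-)D_{z_j}(p_i^+,p_i^-)+\lambda_j(p_i^+)D_{z_j}(p_i^-,p_i^+)}{2b_i}.$$
Every differentiable $\varphi$ satisfies $D_\varphi(p_i^+,p_i^-)+D_\varphi(p_i^-,p_i^+)=2b_iw_i(\varphi)$. Hence Lemma C.1(c) and (C.1) give
$$w_i(\varphi_j)\le B_j^i,\qquad\sum_jB_j^i\le K\,w_i(\psi). \tag{C.4}$$
Note that $B_j^m$ is a function of $(y',b)$ alone, and $B_j^1$ is a function of $(y,b)$ alone.

By Lemma C.3, (C.4), and the inequality $w_1\le w_m+T$, every neuron satisfies
$$w_1(\varphi_j)\le C\,T(\varphi_j)+B_j^m\mathbf 1_{\{j\text{ predicts }y\}}+B_j^1\mathbf 1_{\{j\text{ predicts }y'\}}.$$
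Each local summand $\varphi$ of $\ell$ is independent of some pixel $i\in P$, because $P$ lies in no cube of side $r$. For it, $w_i(\varphi)=0$, and so $w_1(\varphi)\le T(\varphi)$.

By Lemma C.1(a), the local summands and the $\varphi_j$ together satisfy (C.2), and their values of $w_1$ add up to $w_1(\psi)$. Lemma C.2 therefore yields
$$w_1(\psi)\le CZ+\sum_jB_j^m\mathbf 1_{\{j\text{ predicts }y\}}+\sum_jB_j^1\mathbf 1_{\{j\text{ predicts }y'\}}. \tag{C.5}$$

By (F1), $|w_i(\psi)-2|\le|\Delta_i(p_i^+)|+|\Delta_i(p_i^-)|$. The law of $p_i^\pm$ is at most $C\gamma$, so $\mathbb E|w_i(\psi)-2|\le CS$. Multiply (C.5) by $\mathbf 1_{G\cap G'}$ and take expectations. Using (C.3) and (C.4),
$$\tfrac32-CS\ \le\ CS+2K\eta\,(2+CS)\ \le\ CS+\tfrac12+\tfrac14CS .$$
Thus $S\ge c$. ∎

### C.2 Proof of Lemma C.1

For any slopes $s=(s_j)\ge0$, define backwards through the layers
$$\Lambda_l(s)=W_{0l}+\sum_j\Lambda_j(s)\,s_jW_{jl}.$$
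Each $\Lambda_l$ is nonnegative, is nondecreasing in $s$, and depends only on the slopes in later layers. Substituting the definition of $a_j$ gives
$$\sum_j\Lambda_js_ja_j=\sum_j\Lambda_js_j\ell_j+\sum_l(\Lambda_l-W_{0l})z_l,$$
and therefore
$$\psi=\ell_0+\sum_j\Lambda_js_j\ell_j+\sum_j\Lambda_j\,(z_j-s_ja_j). \tag{C.6}$$
All $a_j$ and $z_j$ are convex, by induction on the layers.

Let $\lambda_j(u)$ be $\Lambda_j$ evaluated at the slopes $s_l=g_l'(a_l(u))$. Fix a layer $k$. Apply (C.6) with these slopes in the layers after $k$, and with zero slopes elsewhere. For $j$ in a layer after $k$, the function $z_j-s_ja_j$ is minimized at $u$, so its divergence $D(\cdot,u)$ is nonnegative. Layer $k$ contributes $\sum\lambda_j(u)z_j$, and all remaining terms are convex. Hence
$$\sum_{j\text{ in layer }k}\lambda_j(u)D_{z_j}(u',u)\le D_\psi(u',u).$$
Summing over $k$ proves (C.1).

Given $Y$, put $t_j=\min_{u\in Y}a_j(u)$ and $s_j=g_j'(t_j)$, and define
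$$\tilde g_j(t)=\big(g_j(t)-g_j(t_j)-s_j(t-t_j)\big)\mathbf 1_{\{t\ge t_j\}},\qquad\varphi_j=\Lambda_j(s)\,\tilde g_j\circ a_j .$$
The function $\tilde g_j$ is differentiable, convex and nondecreasing, with $\tilde g_j'(t_j)=0$. So $\varphi_j$ is convex and (b) holds.

Let
$$\ell=\ell_0+\sum_j\Lambda_j(s)\big(s_j\ell_j+g_j(t_j)-s_jt_j\big)\in\mathcal L_r .$$
By (C.6),
$$\psi-\ell-\sum_j\varphi_j=\sum_j\Lambda_j(s)\big(g_j(a_j)-g_j(t_j)-s_j(a_j-t_j)\big)\mathbf 1_{\{a_j<t_j\}}.$$
This function is differentiable, nonnegative and zero on $Y$. Its gradient therefore vanishes on $Y$, which proves (a).

Finally, on $Y$ the function $z_j$ agrees in value and gradient with $s_ja_j+\tilde g_j\circ a_j$ plus a constant. For $u,u'\in Y$ this gives
$$D_{\tilde g_j\circ a_j}(u',u)=D_{z_j}(u',u)-s_jD_{a_j}(u',u)\le D_{z_j}(u',u).$$
Since $s_l\le g_l'(a_l(u))$ for all $l$, we have $\Lambda_j(s)\le\lambda_j(u)$. This proves (c). ∎

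### C.3 Proof of Lemma C.2

**Comparing gradients.** Call $\zeta$ *shared* by $u,u'\in Y$ if both $f^\star(u)$ and $f^\star(u')$ are optimal at $\zeta$. For every differentiable $\varphi$ and every vector $\omega$,
$$\langle\nabla\varphi(u')-\nabla\varphi(u),\omega\rangle=D_\varphi(\zeta+\omega,u)-D_\varphi(\zeta,u)-D_\varphi(\zeta+\omega,u')+D_\varphi(\zeta,u').$$
For convex $\varphi$ the four divergences are nonnegative, so (C.2) implies
$$\sum_{\varphi\in\Phi}|\langle\nabla\varphi(u')-\nabla\varphi(u),\omega\rangle|\le\sum_{o\in\{u,u'\}}\ \sum_{\xi\in\{\zeta,\zeta+\omega\}}D_\psi(\xi,o). \tag{C.7}$$
The right side does not depend on $\Phi$. Put $F=\psi-\psi^\star$. If $\xi$ is shared, then $\psi^\star(\xi)-\psi^\star(o)=\langle f^\star(o),\xi-o\rangle$, and so
$$D_\psi(\xi,o)=F(\xi)-F(o)-\langle\Delta(o),\xi-o\rangle. \tag{C.8}$$

**Bounding (C.8).** Call a random point $o$ *regular* on an event $\Omega$ if $\mathbb P(\Omega,\ o\in\cdot)\le C\gamma$. Every point of $Y$ is regular. A *move* replaces one coordinate by a value in $[-M-2,M+2]$.

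Suppose that on $\Omega$ the point $\xi$ is reached from $o$ by at most two moves, in prescribed coordinates $i$ and $t$, and that each move starts at a regular point. We claim that
$$\mathbb E\big[\mathbf 1_\Omega\,|F(\xi)-F(o)-\langle\Delta(o),\xi-o\rangle|\big]\le C(\epsilon_i+\epsilon_t). \tag{C.9}$$
By (F3), a move in coordinate $t$ from a point $u$ changes $F$ by at most
$$\int_{\operatorname{conv}\{-M-2,\ M+2,\ u_t\}}|\Delta_t(u_{<t},\tau,u_{>t})|\,d\tau .$$
Under $u\sim\gamma$, the probability that a given $\tau$ lies in this interval is at most $C$ times the density of $\mathcal N(x_t,\sigma^2)$ at $\tau$. For $|\tau|\le M+2$ this holds because the density is bounded below, and otherwise it is the Mills ratio bound. So the integral has mean at most $C\|\Delta_t\|_{L^1(\gamma)}\le C\epsilon_t$.

The inner product in (C.9) is at most $\sum_{k\in\{i,t\}}|\Delta_k(o)|\,(M+2+|o_k|)$ in absolute value. Cauchy–Schwarz bounds its mean by $C(\epsilon_i+\epsilon_t)$. This proves (C.9).

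**Steady links.** Let $(u,u')$ be a link that changes coordinate $t$, and let $\Omega$ be the event that it is $i$-steady. On $\Omega$, (F1) gives $f_i^\star(u)=f_i^\star(u')=s$, where $s=\operatorname{sign}u_i$.

If $f_t^\star(u)=f_t^\star(u')$, let $\zeta=u'$. Otherwise, let $\zeta$ be the kink of $\psi^\star$ on the line through $u$ and $u'$. The best configurations with a prescribed value of $x_t$ do not depend on the $t$-th observation. Hence $\zeta$ is shared in both cases, and $|\zeta_t|\le M+1$. By (F2), $\zeta+s\mathbf e_i$ is shared too.

From either endpoint, $\zeta$ is reached by one move. So is $\zeta+s\mathbf e_i$ if $i=t$. If $i\ne t$, first add $s$ to coordinate $i$ and then move coordinate $t$. The intermediate point is regular on $\Omega$, because the shift takes place in a bounded interval, where the Gaussian density is bounded above and below.

Apply (C.7)–(C.9) with $\omega=s\mathbf e_i$. The quantity
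$$\mathbf 1_\Omega\sum_{\varphi\in\Phi}|\partial_i\varphi(u)-\partial_i\varphi(u')| \tag{C.10}$$
is then bounded by a random variable that does not depend on $\Phi$ and has mean at most $C(\epsilon_i+\epsilon_t)$.

**Flipping two neighbors.** This step uses $J>0$. On the coordinate plane containing $q_t^+$ and $q_t^-$, write $(\mu,\mu')$ for coordinates $t$ and $t+1$. Then
$$\psi^\star=\max_{s,s'\in\{\pm1\}}\big(s\mu+s'\mu'+E_{ss'}\big),$$
where $E_{ss'}$ is the maximum of $H$ at $\mu=\mu'=0$ subject to $(x_t,x_{t+1})=(s,s')$. By (F1), $f^\star(q_t^+)$ attains $E_{++}$ and $f^\star(q_t^-)$ attains $E_{--}$.

Take configurations attaining $E_{+-}$ and $E_{-+}$, and replace them by their coordinatewise maximum and minimum. The sum of their linear terms is unchanged. By the rearrangement inequality, their total interaction does not decrease on any edge. On the edge $\{t,t+1\}$ it increases by $4J$. Thus
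$$E_{++}+E_{--}\ge E_{+-}+E_{-+}+4J .$$
The states $++$ and $--$ tie on the line $2(\mu+\mu')=E_{--}-E_{++}$. On this line they are both optimal whenever
$$E_{-+}-E_{++}\le2\mu\le E_{--}-E_{+-}.$$
So $q_t^+$ and $q_t^-$ share a segment on which $\mu$ ranges over an interval of length at least $2J$. By (F1), $|\mu|,|\mu'|\le M$ on this segment.

Choose $\zeta$ on the segment with $\mu$ uniform in the initial subinterval of length $J$, and let $\omega=J(\mathbf e_t-\mathbf e_{t+1})$. Both $\zeta$ and $\zeta+\omega$ are shared. Reach either one from $q_t^\pm$ by moving coordinate $t$ and then coordinate $t+1$.

The segment depends only on the other coordinates. Given those, coordinates $t$ and $t+1$ of the intermediate point have joint density at most $1/J$, supported in $[-M-1,M+1]^2$. So that point is regular. Apply (C.7)–(C.9) and average over $\zeta$. The quantity
$$\sum_{\varphi\in\Phi}\big|(\partial_{t+1}-\partial_t)\varphi(q_t^+)-(\partial_{t+1}-\partial_t)\varphi(q_t^-)\big| \tag{C.11}$$
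is then bounded by a random variable that does not depend on $\Phi$ and has mean at most $C(\epsilon_t+\epsilon_{t+1})$.

**Concluding.** We have
$$\begin{aligned}w_{t+1}(\varphi)-w_t(\varphi)=\sum_{s=\pm}s\Big\{&\big[\partial_{t+1}\varphi(p_{t+1}^s)-\partial_{t+1}\varphi(q_t^s)\big]\\&+\big[\partial_t\varphi(q_t^s)-\partial_t\varphi(p_t^s)\big]+(\partial_{t+1}-\partial_t)\varphi(q_t^s)\Big\}.\end{aligned}$$
The first bracket comes from a $(t+1)$-steady link that changes coordinate $t$. The second comes from a $t$-steady link that changes coordinate $t+1$. By (C.10) and (C.11), the first sum in $T$, totaled over $\Phi$, has an upper bound of mean at most $C\sum_{t<m}(\epsilon_t+\epsilon_{t+1})\le2CS$.

By (C.10), the second sum in $T$, totaled over $\Phi$, has an upper bound of mean at most $\frac{8C}m\sum_{i,t}(\epsilon_i+\epsilon_t)=16CS$. Let $Z$ be the sum of these two bounds. ∎

### C.4 Proof of Lemma C.3

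Write $\varphi=\varphi_j$ and $w=w_1(\varphi)$. We may assume $T(\varphi)<w/2$. Then $w>0$, and $w_i(\varphi)>w/2$ for every $i$.

By Lemma C.1(b), $\nabla\varphi(u^\circ)=0$ for some $u^\circ\in Y$. Every point of $Y$ takes its last $\nu$ coordinates from $y$ or its first $\nu$ coordinates from $y'$. The construction is symmetric under reversing the path and exchanging $y$ with $y'$, so we may assume that $u^\circ$ is of the first kind.

Fix $i>m-\nu$ with $y_i'\in I$ and $y_i\in sI$, where $s\in\{\pm1\}$. The points that take coordinate $i$ from $y$ are $h^t$ and $p_t^\pm$ for $t<i$, and $q_t^\pm$ for $t<i-1$. They include $u^\circ$, and they are connected by $i$-steady links. The link $(h^{i-1},p_i^s)$ is also $i$-steady. Therefore
$$|\partial_i\varphi(p_i^s)|\le A_i(\varphi).$$
The chain $p_i^+,h^i,p_{i+1}^+,h^{i+1},\dots,h^m=y'$ consists of $i$-steady links as well, so
$$|\partial_i\varphi(y')-\partial_i\varphi(p_i^+)|\le A_i(\varphi).$$
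Together these give
$$\partial_i\varphi(y')\le2A_i(\varphi)\ \text{ if }y_i\in I,\qquad\partial_i\varphi(y')\ge\tfrac w2-2A_i(\varphi)\ \text{ if }y_i\in-I. \tag{C.12}$$

Since $\nabla\varphi(y')$ is a nonnegative multiple of $\nabla a_j(y')$, there is a threshold $\theta$ such that, for every $i$, $\partial_ia_j(y')>\theta$ exactly when $\partial_i\varphi(y')>w/4$. By (C.12), each miss for this threshold has $A_i(\varphi)\ge w/8$.

Neuron $j$ does not predict $y$, so there are at least $\kappa^2\nu/4\ge\kappa^2m/20$ misses. Hence $T(\varphi)\ge\kappa^2w/160$. ∎

### C.5 Proof of Proposition 4.1

Let $Q$ range over the translates of $\{1,\dots,r\}^d$ that meet $V$. There are at most $2^dn$ of them, and each pixel lies in exactly $r^d$. Let $\psi^Q$ and $f^Q$ be the optimal value and the maximizer of the Ising problem on the induced subgraph $Q\cap V$, with $f^Q$ extended by zero. Put $\bar f=r^{-d}\sum_Qf^Q$.

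**Accuracy.** Call pixel $i$ *weak* if $|y_i|\le M$. Given $x$, the pixels are weak independently, each with probability $\rho$. Let $R_i$ be the largest number of pixels in a self-avoiding path of weak pixels starting at $i$, with $R_i=0$ if $i$ is not weak. Counting paths and using (4.1),
$$\mathbb P(R_i\ge k)\le C\big((2d-1)\rho\big)^k\le Ce^{-ck}.$$

Suppose $Q$ contains the $\ell_\infty$ ball of radius $R_i$ around $i$. Then it contains the weak cluster of $i$ and all neighbors of that cluster. By (F1), which also holds on subgraphs, the full and the restricted problem both assign each non-weak pixel of $Q\cap V$ the sign of its observation. On the cluster they then solve the same problem, whose solution is almost surely unique. So $f_i^Q=f_i^\star$.

Using the cube centered at $i$ to estimate pixel $i$ proves part 2. Among the cubes containing $i$, a fraction at most $2dR_i/r$ fails to contain the ball. Hence $|\bar f_i-f_i^\star|\le4dR_i/r$, and $\operatorname{err}(\bar f)\le C/r$.

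**Realization as an LPN.** Write $\psi^Q=\max\{l_1,\dots,l_K\}$ with affine $l_k$, one for each configuration, repeating terms if necessary. For $\tau>0$, set $l_{K+1}=-\tau$ and $g(t)=\tau^{-1}\log(1+e^{\tau t})$. Define
$$z_0=0,\qquad z_k=g(z_{k-1}+l_k-l_{k+1})\quad(1\le k\le K).$$
By induction,
$$z_k+l_{k+1}=\tau^{-1}\log\sum_{k'\le k+1}e^{\tau l_{k'}}.$$
So $z_K$ is convex and depends only on the pixels in $Q$. Its gradient has entries in $[-1,1]$ and tends to $f^Q$ almost everywhere as $\tau\to\infty$.

Run one such chain for each cube, sum the outputs with weight $r^{-d}$, and add $\frac\alpha2\|y\|^2$. The result is an LPN potential in $\mathcal L_r$ with the stated depth and width. By dominated convergence, its gradient tends to $\bar f$ in mean square as $\tau\to\infty$ and $\alpha\to0$. This proves part 1. ∎

### C.6 Proof of Proposition B.1

For $\delta<1$, the components of $p_\delta$ have disjoint supports in $[-2,2]^V$. Its MAP denoiser $f^\delta$ therefore returns $x+\delta\xi$, where $(x,\xi)\in\{\pm1\}^V\times[-1,1]^V$ maximizes
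$$-\frac{\|y-x-\delta\xi\|^2}{2\sigma^2}+\log p(x)+\sum_i\log k(\xi_i).$$
For fixed $y$ and $x$, the maximum over $\xi$ converges, as $\delta\to0$, to $H(x;y)/\sigma^2$ plus a term independent of $x$. So $f^\delta(y)\to f^\star(y)$ wherever the Ising maximizer is unique, which is almost everywhere.

Both denoisers are bounded, and the densities of the noisy data have a common integrable majorant. The root mean square distance between $f^\delta$ and $f^\star$ on data from $p_\delta$ therefore tends to zero.

By the last assertion of Theorem 3.1, the bound (3.1) holds on these data with target $f^\star$. For fixed $L$, its right side is bounded away from zero over all admissible $K$ and $r$. Choose $\delta$ so that the distance between the two denoisers is at most half of this lower bound, and apply the triangle inequality. ∎
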